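# Trading Random Bits for Samples in the Semi-stochastic Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-stochastic model of Mądry and Panigrahi, a deterministic online algorithm makes a limited number of queries about the input distribution and tries to match the best randomized algorithm. We study this model for general online problems when each query returns a sample. Consider a randomized algorithm that uses $r$ random bits and whose ratio is at most $B$ for every input and every outcome of its coins. We replace it by a deterministic algorithm that sees $O((B/\varepsilon)\log^2 r)$ samples and, on every distribution, loses at most $\varepsilon$ in expected ratio. The standard methods need a number of samples nearly linear in $r$.

Now take any finite problem with $N$ inputs in which two strategies can be combined at a constant-factor loss. Up to a factor of $O((\log\log\log N)^2)$, we show that the best ratio with $n$ samples is $\rho+\beta/n$, where $\rho$ and $\beta$ are the randomized and deterministic competitive ratios. We also show that $\Omega(\log^* r)$ samples can be necessary. The gap between $\log^* r$ and $\log^2 r$ remains open.

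**Keywords and phrases** online optimization, stochastic information, derandomization

## 1 Introduction

An online algorithm must act before it has seen its whole input. Competitive analysis gives it no knowledge of what is coming, while stochastic optimization gives it the entire input distribution. Mądry and Panigrahi [23] proposed the *semi-stochastic* model to study the range in between. The algorithm first spends a budget of queries on an unknown distribution, and then serves an input drawn from it. Performance is the expected ratio of the algorithm's cost to the offline optimum, for the worst distribution.

With no queries, a deterministic algorithm can achieve only the deterministic competitive ratio. With full information, the minimax theorem lets it achieve the randomized one. The question is how much information it takes to get from the first to the second.

For ski rental with quantile queries, it is shown in [23] that coming within $\varepsilon$ of the randomized ratio $\frac{e}{e-1}$ takes between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^{3/2})$ queries. That paper asks about other online problems, and about other kinds of queries, samples in particular. We address the two questions together. A sample is a past instance of the problem, so it makes sense for every online problem.

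There are two standard ways to use $n$ samples in place of $r$ random bits.

- **Learning.** Run all $2^r$ deterministic strategies on the samples and keep the best. The guarantee for this rule needs $n$ of order $r$.
- **Extraction.** Obtain random bits from the order in which the samples arrive. This yields at most $\log n!$ bits, so it needs $n=\Omega(r/\log r)$.

Information seems to stand in the way of doing much better. Suppose the distribution is uniform on $r$ inputs and $n=O(\log^2 r)$. The samples then miss almost all of the support, and their total entropy is only $O(\log^3 r)$. We show that this many samples nevertheless suffice, for bounded ratios and constant accuracy.

### 1.1 An instantiation: Sample queries

An online problem has a set of inputs and a set of deterministic online algorithms, which we call *strategies*. Let $c(S,x)\ge0$ be the ratio of the cost of strategy $S$ on input $x$ to the offline optimum. Put
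$$\beta=\inf_S\sup_x c(S,x),\qquad \rho=\inf_\mu\sup_x \mathbb E_{S\sim\mu}\,c(S,x),$$
where $\mu$ ranges over distributions on strategies. The problem is *finite* if it has finitely many inputs and strategies.

An *$n$-sample algorithm* is a deterministic map $A$ from $n$-tuples of inputs to strategies. Its ratio is
$$\sup_{\mathcal D}\ \mathbb E\,c(A(x_1,\dots,x_n),x),$$
where $x_1,\dots,x_n,x$ are independent draws from $\mathcal D$. The expectation includes the samples. Each draw is a whole request sequence, and we assume nothing about $\mathcal D$. Let $R(n)$ be the infimum of this ratio over all $n$-sample algorithms. Throughout, $\log$ has base 2, and maps on uncountable spaces are taken to be measurable.

▶ **Theorem 1** (Lower Bound).

*(a) Every problem satisfies $R(n)\ge\frac{\beta}{e(n+1)}$. Every finite problem also satisfies $R(n)\ge\rho$.*

*(b) For every $r\ge2$ there is a finite problem, with all ratios in $\{1,2\}$, on which a randomized algorithm with $r$ bits has ratio $5/4$. A deterministic algorithm needs $\Omega(\log^* r)$ samples to have ratio below $3/2$. A deterministic algorithm that instead asks at most $r-2$ arbitrary yes/no questions about $\mathcal D$ has ratio $2$.*

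The next theorem is our main result.

▶ **Theorem 2** (Upper Bound). *There is a universal constant $C$ such that the following holds. Let a randomized algorithm run strategy $S_\omega$ for a uniformly random seed $\omega\in\{0,1\}^r$, where $c(S_\omega,x)\le B$ for all $\omega$ and $x$. For every $n\ge2$ there is an $n$-sample algorithm $A$, which always outputs one of the $S_\omega$, such that for every $\mathcal D$,*
$$\mathbb E\,c(A(x_1,\dots,x_n),x)\ \le\ \mathbb E_{x,\omega}\,c(S_\omega,x)+\frac{CB}{n}\log^2\Big(2+\frac r{\log n}\Big).$$
*Given the numbers $c(S_\omega,x_i)$, the algorithm selects its strategy with $\mathrm{poly}(2^r,n)$ arithmetic operations and comparisons.*

On the problem of Theorem 1(b), for example, $O(\log^2 r)$ samples give ratio $1.26$, although $r-2$ freely chosen yes/no questions give nothing.

Theorem 2 nearly matches Theorem 1(a), problem by problem, on a broad class. Call a problem *$\kappa$-combinable* if for any two strategies $S,S'$ there is a strategy whose ratio on every input $x$ is at most $\kappa\min\{c(S,x),c(S',x)\}$. Online set cover, Steiner tree and facility location are 2-combinable (see Section 4).

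▶ **Theorem 3** (Trade-off). *Let a finite $\kappa$-combinable problem have at most $N$ inputs, where $N\ge16$. For all $n\ge2$,*
$$\max\Big\{\rho,\ \frac{\beta}{e(n+1)}\Big\}\ \le\ R(n)\ \le\ \kappa\rho+O\Big(\frac{\kappa\beta}{n}\,(\log\log\log N)^2\Big).$$

If $\kappa$ is constant and inputs are described by $T$ bits, the two sides differ by a factor of $O((\log\log T)^2)$. For some classical problems we get bounds with no dependence on the input length. In parts (a) and (b) below we allow the customary additive constant. That is, $c(S,x)=\mathrm{cost}(S,x)/(\mathrm{OPT}(x)+\alpha)$, where $\alpha$ is sufficiently large and depends only on the cache size or the metric space.

▶ **Theorem 4.**

*(a) For paging with cache size $k\ge2$ and more than $k$ pages, $R(n)=\Theta(\log k+k/n)$ for all $n\ge2$.*

*(b) Consider metrical task systems on any metric space with $k\ge2$ points, and let $\rho^*$ be its randomized competitive ratio. Then $O(k/\rho^*)$ samples give ratio $O(\rho^*)$, and $R(n)=\Omega(k/n)$ for all $n\ge1$.*

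*(c) For continuous ski rental, $O(\log(1/\varepsilon))$ samples give ratio $\frac e{e-1}+\varepsilon$, for $0<\varepsilon\le1/2$.*

By part (c) and the lower bound of [23], ski rental needs exponentially fewer samples than exact quantile queries.

### 1.2 Our Techniques

Suppose that every input forbids a finite set of integers, and we must name an integer that the next input does not forbid. We can name one that exceeds everything forbidden by the samples. Among $n+1$ inputs, at most one defeats the rule applied to the other $n$. The rule therefore fails with probability at most $1/(n+1)$. It estimates nothing and generates no random bits.

A finite set of seeds has no such order, and one input may be bad for a constant fraction of the seeds. So we begin by choosing a *restriction*, which makes some seed bits functions of the others. We index restrictions by low-degree polynomials. There are very many of them, but a list-decoding bound shows that each input is bad for very few. This leaves room for an asymmetric relation in which every small set of polynomials is beaten by a single polynomial. That relation takes the place of the order on the integers.

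One batch of samples thus removes a constant fraction of the random bits. After $O(\log r)$ batches only $O(\log n)$ bits remain, and we obtain those by extraction. Parts (a) and (c) of Theorem 4 need only the ideas of this last step.

### 1.3 Related Work

Diakonikolas et al. [11] study how many samples are needed to approach the best strategy for a given distribution in ski rental and prophet inequalities. That benchmark is stronger than ours. In [3, 19], the sample is a part of the actual input. Algorithms with few random bits are known for paging [22] and metrical task systems [10], and we use them for Theorem 4. The reduction to about $\log\log N$ random bits is Newman's argument [24], which appears for online algorithms in [4].

The closest earlier works obtain randomness from the data. Extraction from the order of an i.i.d. sequence goes back to von Neumann and Elias [12]. Goldreich and Wigderson [16] extract a seed from a typical input. Borodin, Karavasilis and Zhang [5] extract randomness from the arrival order to simulate barely random online algorithms. Cohen et al. [9] note that extracted bits can be stretched cryptographically against bounded adversaries, and prove that adaptive data analysis needs randomness against unbounded ones. Aggarwal et al. [1] derandomize auctions through hat-guessing games, which resemble our leave-one-out setting. We know of no earlier unconditional method that replaces $r$ random bits by $r^{o(1)}$ samples for arbitrary problems with bounded ratios.

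Our ingredients are classical. They are leave-one-out analysis [18], the leftover hash lemma [20], list decoding [17], and the repeated use of samplers to shrink a set of candidates [26]. Digraphs in which every small set is dominated go back to Schütte and Erdős [13] (see also [2]), and we claim no novelty for the simple one used here. The new step is to combine these into a way of removing random bits. The proof of Theorem 1(b) follows the player-by-player elimination familiar from hat guessing [8].

### 1.4 Roadmap

Section 2 proves Theorem 1, and Section 3 proves Theorem 2. Section 4 derives Theorems 3 and 4 and a consequence for learning. Section 5 lists open problems.

## 2 Lower Bounds on the Competitive Ratio of Semi-stochastic Algorithms with Samples

**Proof of Theorem 1(a).** Fix an $n$-sample algorithm $A$ and an input $x_0$, and let $S=A(x_0,\dots,x_0)$. For any input $y$, let $\mathcal D$ return $y$ with probability $p=1/(n+1)$ and $x_0$ otherwise. With probability at least $p(1-p)^n\ge\frac1{e(n+1)}$, all samples equal $x_0$ and the actual input is $y$. So the ratio of $A$ is at least $\frac{c(S,y)}{e(n+1)}$. Taking the supremum over $y$ gives the first claim.

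For a finite problem, the minimax theorem gives a distribution on which every strategy has expected ratio at least $\rho$. The actual input is independent of the samples, so $R(n)\ge\rho$. ◀

For part (b) we use the following *hiding problem*. A strategy is a point $\omega\in\{0,1\}^r$. An input is a set $x\subseteq\{0,1\}^r$ of at most $2^r/4$ points. The cost is 2 if $\omega\in x$ and 1 otherwise. The optimum is always 1, and a uniformly random point has ratio $5/4$.

**Proof of Theorem 1(b).** An algorithm that asks at most $r-2$ yes/no questions has at most $2^r/4$ possible outputs. The set of these outputs is an input, and the point mass on it forces ratio 2. This also covers algorithms with no samples.

Now let $A$ be an $n$-sample algorithm with $n\ge1$, and put $M=2n$. For $j=M,M-1,\dots,1$, let $g_j$ be the least power of two with
$$g_j\ge\Big(M+\sum_{i>j}2^{4g_i}\Big)^n.$$
Then $g_M\le2(2n)^n$ and $g_j\le2^{O(g_{j+1}^2)}$, so $\log^*g_1=O(n)$. It therefore suffices to show that $A$ has ratio at least $3/2$ whenever $2^r\ge4g_1$.

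For each $j$, split $\{0,1\}^r$ into $4g_j$ equal blocks, and let $\mathcal F_j$ consist of all unions of at most $g_j$ blocks. Every member of $\mathcal F_j$ is an input, and $|\mathcal F_j|\le2^{4g_j}$. Every set of at most $g_j$ points lies in some member of $\mathcal F_j$.

We choose $y_1\in\mathcal F_1,\dots,y_M\in\mathcal F_M$ in this order. Given $y_1,\dots,y_{j-1}$, consider all $n$-tuples with entries in
$$\{y_1,\dots,y_{j-1}\}\cup\mathcal F_{j+1}\cup\dots\cup\mathcal F_M.$$
There are at most $g_j$ of them. Choose $y_j\in\mathcal F_j$ to contain the outputs of $A$ on all these tuples.

Let $\mathcal D$ return $y_j$ for a uniformly random index $j$. With probability $(1-1/M)^n\ge1/2$, the index of the actual input differs from the indices of all the samples. In that case the actual input contains the output of $A$. Hence the ratio is at least $3/2$. ◀

## 3 A Semi-stochastic Algorithm for Problems with Bounded Ratios

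In this section we prove Theorem 2. A *cost vector on $r$ bits* is a function $f:\{0,1\}^r\to[0,1]$, and $\mathrm{avg}(f)$ is its mean. We represent an input $x$ by the cost vector $f(\omega)=c(S_\omega,x)/B$. The algorithm sees $n$ independent cost vectors from an unknown distribution. It must choose $\omega$ so that $\mathbb E[f(\omega)-\mathrm{avg}(f)]$ is small for a further independent vector $f$. It has two stages.

- While the seed length $r$ exceeds $63\log n$, it runs a *round*. A round uses a fresh batch of samples to choose a map $G:\{0,1\}^{r-\lfloor r/9\rfloor}\to\{0,1\}^r$, and replaces every remaining cost vector $f$ by $f\circ G$.
- It then uses one last batch to choose a short seed. Applying the chosen maps in reverse order turns this into a seed of the original algorithm.

### 3.1 A family of restrictions

Let $n\ge2$ and $r>63\log n$. Put
$$h=\lfloor r/9\rfloor,\qquad s=2^h,\qquad q=s^4,\qquad m=2sn^4.$$
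Since $h>7\log n-1\ge4\log n+2$, we have $s\ge4n^4$. Hence $m\le s^2/2$, and
$$m^2<q.\tag{1}$$

Let $\mathbb F$ be the field with $q$ elements, and fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\{0,1\}^h$. Write a seed as
$$(z,w,y,u)\in\mathbb F\times\mathbb F\times\{0,1\}^h\times\{0,1\}^{r-9h}.$$
Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree at most $m$. Each $P\in\mathcal P$ defines a map from $r-h$ bits to $r$ bits:
$$G_P(z,w,u)=\big(z,\ w,\ \pi(w\cdot P(z)),\ u\big).$$

Fix a cost vector $f$. For $z,\sigma\in\mathbb F$ define
$$\Delta(z,\sigma)=\mathbb E_{w,u}\,f(z,w,\pi(w\sigma),u)-\mathbb E_{w,y,u}\,f(z,w,y,u),$$
where $w,y,u$ are uniform. Then
$$\mathrm{avg}(f\circ G_P)-\mathrm{avg}(f)=\mathbb E_z\,\Delta(z,P(z)).\tag{2}$$
Call a point $(z,\sigma)$ *expensive* if $\Delta(z,\sigma)>1/n$. Call $P\in\mathcal P$ a *suspect* for $f$ if its graph contains at least $q/n$ expensive points. Let $\mathrm{Susp}(f)$ be the set of suspects.

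The following result is needed only for the running time.

▶ **Fact 1** (Guruswami and Sudan [17]). Given at most $J$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $m$ that pass through more than $\sqrt{mJ}$ of them, in deterministic time polynomial in $J$ and $q$.

▶ **Lemma 5.** *Every cost vector $f$ satisfies the following.*

*(i) If $P\notin\mathrm{Susp}(f)$, then $\mathrm{avg}(f\circ G_P)\le\mathrm{avg}(f)+2/n$.*

*(ii) $|\mathrm{Susp}(f)|<m/n$.*

*(iii) $\mathrm{Susp}(f)$ can be computed with $\mathrm{poly}(2^r)$ operations.*

**Proof.** For (i), use (2). Fewer than a $1/n$ fraction of the terms come from expensive points, and each of these is at most 1. Every other term is at most $1/n$.

For (ii), we first count the expensive points. Fix $z$, and suppose that $(z,\sigma)$ is expensive for exactly $a\ge1$ values of $\sigma$. Choose $\sigma$ uniformly among these values and, independently, $w$ uniformly in $\mathbb F$. Let $p$ be the distribution of $(w,\pi(w\sigma))$, and let $U$ be the uniform distribution on $\mathbb F\times\{0,1\}^h$.

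For $\sigma\ne\sigma'$, the element $w(\sigma-\sigma')$ is uniform in $\mathbb F$. So $\pi(w\sigma)=\pi(w\sigma')$ with probability $1/s$, and the collision probability of $p$ satisfies
$$\|p\|_2^2\le\frac1q\Big(\frac1a+\frac1s\Big).$$
By Cauchy–Schwarz,
$$\|p-U\|_1\le\sqrt{qs\,\|p\|_2^2-1}\le\sqrt{s/a}.$$
The average of $\Delta(z,\sigma)$ over the $a$ values is the difference between the expectations, under $p$ and under $U$, of the function $(w,y)\mapsto\mathbb E_uf(z,w,y,u)$. This function takes values in $[0,1]$. Hence $1/n<\sqrt{s/a}$, that is, $a<sn^2$. In total there are at most $qsn^2$ expensive points.

Now suppose that there are $\ell=m/n=2sn^3$ distinct suspects. The graphs of any two share at most $m$ points. The number of expensive points on their graphs is therefore at least
$$\frac{\ell q}n-\frac{\ell^2m}2=2qsn^2-sn^2m^2>qsn^2,$$
by (1). This is a contradiction.

For (iii), compute all $q^2$ values $\Delta(z,\sigma)$, and apply Fact 1 to the expensive points with $J=qsn^2$. By (1),
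$$mJ=\frac{qm^2}{2n^2}<\Big(\frac qn\Big)^2.$$
So the resulting list contains every suspect, and we can check each of its members. ◀

### 3.2 Choosing a restriction

Let $P\in\mathcal P$ have coefficients $p_0,p_1,\dots,p_m$. Its *name* is $p_0$, and its *list* is the set $\{p_1,\dots,p_m\}$. We say that $P$ *beats* $P'$ if
$$\mathrm{name}(P')\in\mathrm{list}(P)\quad\text{and}\quad\mathrm{name}(P)\notin\mathrm{list}(P').$$

▶ **Fact 2.** No two polynomials, equal or distinct, beat each other. For every set $Q\subseteq\mathcal P$ with $|Q|\le m$, there is a polynomial $\mathrm{top}(Q)\in\mathcal P$, computable in time $\mathrm{poly}(q)$, that beats every member of $Q$.

**Proof.** The first claim follows from the definition. For the second, fix an order on $\mathbb F$. Let $p_1,\dots,p_m$ be the names of the members of $Q$, sorted and padded with zeros. The lists of the members of $Q$ contain at most $m^2<q$ elements in total. Let $p_0$ be the first element of $\mathbb F$ that is in none of them. ◀

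The next lemma is the core of the proof.

▶ **Lemma 6.** *Let $1\le b\le n$, and let $f_1,\dots,f_b,f$ be i.i.d. cost vectors on $r$ bits. Put*
$$P=\mathrm{top}\big(\mathrm{Susp}(f_1)\cup\dots\cup\mathrm{Susp}(f_b)\big).$$
*Then $\mathbb E\,\mathrm{avg}(f\circ G_P)\le\mathbb E\,\mathrm{avg}(f)+3/b$.*

**Proof.** Write $f_{b+1}=f$, and for $1\le i\le b+1$ let
$$P_i=\mathrm{top}\Big(\bigcup_{j\ne i}\mathrm{Susp}(f_j)\Big).$$
Each union has at most $m$ members by Lemma 5(ii), so $P_i$ is defined. Note that $P_{b+1}=P$.

Call $i$ *unlucky* if $P_i\in\mathrm{Susp}(f_i)$. If $i$ is unlucky and $j\ne i$, then $P_i$ belongs to the union that defines $P_j$, so $P_j$ beats $P_i$. Two unlucky indices would thus give two polynomials that beat each other. By Fact 2, at most one index is unlucky.

Permuting the $b+1$ vectors permutes the unlucky indices in the same way and preserves the joint distribution. So all indices are unlucky with the same probability, and
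$$\Pr[P\in\mathrm{Susp}(f)]\le\frac1{b+1}.$$
On this event the average rises by at most 1. Otherwise it rises by at most $2/n$, by Lemma 5(i). The expected rise is at most $\frac1{b+1}+\frac2n\le\frac3b$. ◀

### 3.3 The last few bits

Consider a sequence of $b$ i.i.d. real vectors, compared lexicographically. Let $W$ be the number of distinct rearrangements of the sequence. Let $I\in\{0,\dots,W-1\}$ be the lexicographic rank of the sequence among them. Both numbers can be computed in polynomial time, by adding multinomial coefficients. The use of this rank is due to Elias [12].

▶ **Fact 3.** Given the multiset of entries, $I$ is uniform. If $t\ge1$ is an integer with $b\ge3t$, and no value occurs more than $b-t$ times, then $W\ge(b/t)^t$.

**Proof.** The first claim holds because the distribution of the sequence is invariant under permutations.

For the second, we find a set of values whose total multiplicity $j$ lies in $[t,b-t]$. If some value occurs at least $t$ times, take that value alone. Otherwise add values until the total first reaches $t$, at which point it is below $2t\le b-t$. The chosen values can occupy any $j$ of the $b$ positions, so $W\ge\binom bj\ge\binom bt\ge(b/t)^t$. ◀

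▶ **Lemma 7.** *Let $n\ge2^{16}$, $r\le63\log n$ and $b=\lceil n/2\rceil$. There is a deterministic rule, using $\mathrm{poly}(n)$ operations, that selects a seed $\omega$ from $b$ cost vectors on $r$ bits such that, whenever $f_1,\dots,f_b,f$ are i.i.d.,*
$$\mathbb E\,f(\omega)\le\mathbb E\,\mathrm{avg}(f)+257/n.$$

**Proof.** Put $t=128$. If some vector $f^*$ occurs more than $b-t$ times among $f_1,\dots,f_b$, output the first seed that minimizes $f^*$. Otherwise output $I\bmod2^r$.

In the second case, Fact 3 gives $W\ge(n/256)^{128}\ge n^{64}\ge n2^r$. Given the multiset and $f$, each seed is output with probability at most $2^{-r}+1/W$. The conditional expectation of $f(\omega)$ is therefore at most $\mathrm{avg}(f)+1/n$.

In the first case, $f(\omega)\le\mathrm{avg}(f)$ unless $f\ne f^*$. If $f\ne f^*$, then some value occurs more than $b-t$ times among all $b+1$ vectors, and $f$ differs from it. There is at most one such value, and at most $t$ of the $b+1$ vectors differ from it. By symmetry, this event has probability at most $t/(b+1)\le256/n$. Adding the two contributions proves the lemma. ◀

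**Proof of Theorem 2.** Let $\lambda=\log(2+r/\log n)\ge1$. A round is run only on a length $r'>63\log n\ge63$, and for such a length $\lfloor r'/9\rfloor\ge r'/11$. The number $L$ of rounds depends only on $r$ and $n$, and it follows that $L=O(\lambda)$.

If $n<2^{16}$ or $n<4L$, then $C\lambda^2/n\ge1$ for a large enough constant $C$, and any seed will do. Otherwise, give each round its own batch of $b=\lfloor n/(2L)\rfloor\ge n/(4L)$ samples. (If $L=0$ there are no rounds.) At least $\lceil n/2\rceil$ samples remain for Lemma 7.

Condition on the batches used before a given round. The maps chosen so far are then fixed. The transformed cost vectors of the unused samples and of the actual input are therefore still i.i.d. By Lemma 6, the round raises the expected average of the actual input's cost vector by at most $3/b$. For the same reason, Lemma 7 applies after the last round. The final seed $\omega\in\{0,1\}^r$ thus satisfies
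$$\mathbb E\,f(\omega)\le\mathbb E\,\mathrm{avg}(f)+\frac{12L^2+257}n.$$
Multiplying by $B$ gives the stated bound. The running time follows from Lemma 5(iii), Fact 2 and Lemma 7. ◀

## 4 The Trade-off between Samples and Competitive Ratio

**Proof of Theorem 3.** The lower bound is Theorem 1(a). For the upper bound, take an optimal randomized algorithm, and combine each strategy in its support with an optimal deterministic strategy. The resulting algorithm has expected ratio at most $\kappa\rho$ on every input, and its ratio never exceeds $B=\kappa\beta$.

We reduce its randomness as in [24]. Let $r=\lceil\log(n^2\ln 2N)\rceil$, and draw $2^r$ strategies from it independently. By Hoeffding's inequality, their average ratio on a fixed input exceeds $\kappa\rho+B/n$ with probability at most $\exp(-2\cdot2^r/n^2)<1/N$. So some choice of $2^r$ strategies has average ratio at most $\kappa\rho+B/n$ on every input. Apply Theorem 2 to this choice, noting that $r/\log n\le3+\log\log2N$. ◀

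To see that set cover, Steiner tree and facility location are 2-combinable, simulate both strategies. After each request, acquire everything bought by the one that has spent less so far, and serve the request as it does. The cost copied from either strategy is at most what it had spent when we last followed it. That amount is at most the final cost of both strategies.

For metrical task systems, which include paging, we use the standard doubling argument (see [15]).

▶ **Fact 4.** For any two strategies $S,S'$ for a metrical task system, there is a strategy whose cost on every input is at most $16\min\{\mathrm{cost}(S),\mathrm{cost}(S')\}+8$.

**Proof.** In phase $i=0,1,\dots$, follow $S$ if $i$ is even and $S'$ if $i$ is odd. End the phase as soon as the total cost of that strategy, including the current task, would exceed $2^i$. Routing every switch through the initial state shows that phase $i$ costs at most $2\cdot2^i$. If $i$ is the last phase, the total is below $2^{i+2}$. If $i\ge2$, both strategies cost more than $2^{i-2}$. ◀

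**Proof of Theorem 4(a).** Komm and Královič [22] give, for every power of two $b<k$, a uniform mixture of $b$ paging strategies with competitive ratio at most $3\log b+2(k+1)/b+1$. Take the largest such $b$ with $b\le n$. The ratio is then $O(\log k+k/n)$.

By Fact 4, we can combine each of these strategies with LRU, which is $k$-competitive [25]. The mixture still has ratio $O(\log k+k/n)$, and now $B=O(k)$. Since $r=\log b\le\log n$, Theorem 2 adds $O(k/n)$.

For the lower bound, $\beta\ge k$ by [25], so Theorem 1(a) gives $\Omega(k/n)$. The bound $H_k=\sum_{i\le k}1/i$ of [14] also holds in our measure, as follows. Take $T$ independent uniform requests to $k+1$ pages. Every strategy has at most $T$ faults, and at least $T/(k+1)$ in expectation. Split the sequence greedily into maximal phases with $k$ distinct pages. The optimum faults at most once per phase, up to an additive constant, and a phase has expected length $(k+1)H_k$. So with probability $1-o(1)$ as $T\to\infty$, the optimum is at most $(1+o(1))T/((k+1)H_k)$. Every strategy therefore has expected ratio at least $H_k-o(1)$, whatever the samples were. ◀

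**Proof of Theorem 4(b).** The deterministic competitive ratio is $2k-1$ on every $k$-point metric [6], so Theorem 1(a) gives the lower bound.

Cosson and Massoulié [10, Theorem 1.1] show that any randomized algorithm can be replaced by a uniform mixture of $K$ strategies, for any $K\ge k^2$, at a loss of a factor 2 in competitive ratio. Hence $r=\lceil2\log k\rceil$ bits give ratio $O(\rho^*)$. By Fact 4 and [6], we may also assume $B=O(k)$.

Take $n=\lceil k/\rho^*\rceil+1$. Since $\rho^*=O(\log^2k)$ by [7], we have $r/\log n=O(1)$. Theorem 2 then adds $O(k/n)=O(\rho^*)$. ◀

**Proof of Theorem 4(c).** Skis cost 1, the season has length $x>0$, and strategy $S(k)$ buys at time $k$. Drawing $k$ with density $e^k/(e-1)$ on $[0,1]$ gives expected ratio $\frac e{e-1}$ on every input [21].

For an integer $W\ge1$, round $k$ up to the nearest of the points
$$k_i=\ln\big(1+(e-1)i/W\big),\qquad1\le i\le W.$$
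The rounded value is uniform on these points. Rounding raises the cost only if $k\le x$, and then by at most $2/W$. Since $\Pr[k\le x]\le\min\{x,1\}$, the uniform mixture of the $S(k_i)$ has ratio at most $\frac e{e-1}+\frac2W$.

Let $n\ge3$ and $t=\lceil n/100\rceil$, so that $n\ge3t$. If no value occurs more than $n-t$ times among the samples, use $S(k_{I+1})$, with $I$ and $W$ as in Fact 3. Given the multiset of samples, the expected ratio is at most $\frac e{e-1}+2\cdot3^{-t}$.

Otherwise some value $x^*$ occurs at least $0.99n$ times. Use $S(1)$ if $x^*<1$, and $S(1/4)$ if $x^*\ge1$. The chosen strategy has ratio at most $5/4$ on $x^*$, and at most 5 on every input. If $x^*$ has mass at least $0.95$ under $\mathcal D$, the expected ratio is below $1.44<\frac e{e-1}$.

It remains to bound the probability that a value of mass below $0.95$ occurs at least $0.99n$ times. Fix a sample, condition on it having such a value, and apply Hoeffding's inequality to the other $n-1$ samples. A union bound over the $n$ samples gives $n\,2^{-\Omega(n)}$ for large $n$. Hence the overall ratio is at most $\frac e{e-1}+2^{-\Omega(n)}$. ◀

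The proof of Theorem 2 uses nothing about online problems beyond the table of ratios. It therefore also bounds what randomness can save in statistical learning.

▶ **Corollary 8.** *Let $\mathcal H$ be a finite class of at least four hypotheses, with a loss function taking values in $[0,1]$, and let $0<\varepsilon\le1$. Every randomized learner with outputs in $\mathcal H$ can be replaced by a deterministic learner with outputs in $\mathcal H$ that uses $O((\log\log|\mathcal H|)^2/\varepsilon)$ additional samples. On every distribution, the expected loss increases by at most $\varepsilon$.*

**Proof.** Given its own samples, the randomized learner has some output distribution on $\mathcal H$. Round the probabilities to multiples of $2^{-r}$, where $r=\lceil\log(n|\mathcal H|)\rceil$. This moves mass at most $1/n$. Now apply Theorem 2 with $B=1$ and $n$ fresh samples. The total increase in loss is $O((\log\log|\mathcal H|)^2/n)$. ◀

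## 5 Conclusion and Future Work

For algorithms with bounded ratios and at constant accuracy, $O(\log^2r)$ samples replace $r$ random bits. For finite problems that are combinable at a constant loss, the trade-off between samples and performance is $\rho+\beta/n$, up to a factor of $O((\log\log\log N)^2)$.

We have not determined the optimal dependence on $r$. For the hiding problem it lies between $\Omega(\log^*r)$ and $O(\log^2r)$. One logarithm in the upper bound counts the rounds. The other arises because each round needs a fresh batch, so a way to reuse samples might remove it.

Our algorithm runs in time polynomial in $2^r$. This is efficient when the randomized algorithm uses logarithmically many bits, and structured problems may allow faster methods. Finally, Theorem 3 needs combinability. It would be interesting to find the quantity that replaces $\beta$ for problems in which strategies cannot be combined.
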